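\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Uniform Slice Stability and a Short Proof of One-Sweep Entry\\
for Alternating Power Iteration in Spiked Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider simultaneous alternating power iteration for an asymmetric rank-one spiked tensor of fixed order $d\ge3$, with i.i.d.\ noise of finite fourth moment and signal strength $\beta\gg N^{(d-2)/4}$. A theorem of Xiang and Zhang states that one sweep from the same-sample centered-Gram initializer has error $O_\Pbb(1/\beta)$, and that the later iterates converge geometrically to the unique fixed point in a local basin. We give a short proof with the same hypotheses and conclusions.

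The key estimate bounds the movement of the initializer when one noise slice is deleted, simultaneously for all slices. The movement is so small that Cauchy--Schwarz in the Frobenius norm controls the dependence between the initializer and the noise. No resolvent expansion, diagram count or comparison with a truncated tensor is needed.
\end{abstract}

\section{Introduction}

In the spiked tensor model of Montanari and Richard \cite{MR}, a standard estimator takes the leading singular vector of each unfolding and refines it by power iteration. Both stages use the same data. For Gaussian noise this causes little trouble, since the normalized noise is bounded in all rank-one directions at once. With only four moments that bound can fail, and one must show that the initializer avoids the directions in which the noise is large.

Fix $d\ge3$ and deterministic unit vectors $x^{(i)}\in\R^{n_i}$, $i\in[d]$. With $N=\sum_in_i$, the observation is
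\[
T=\beta\,x^{(1)}\otimes\cdots\otimes x^{(d)}+Z,\qquad Z=N^{-1/2}W.
\]
For a tuple $U=(u^{(1)},\dots,u^{(d)})$ of unit vectors, let $T(U)\in\R$ be the full contraction, and let $T(U^{(-i)})\in\R^{n_i}$ be the contraction over the modes in $I_i=[d]\setminus\{i\}$. One sweep of the algorithm is
\[
U_{t+1}=\calA(U_t),\qquad
\calA(U)=\left(\frac{T(U^{(-i)})}{\|T(U^{(-i)})\|}\right)_{i\in[d]}.
\]

\paragraph{Standing assumptions.}
In all probabilistic statements, the entries of $W$ are independent copies of a fixed random variable $\xi$, and as $N\to\infty$,
\begin{equation}\label{eq:assume}
\E\xi=0,\quad \E\xi^2=1,\quad \E\xi^4<\infty,\qquad
\min_in_i\ge c_0N,\qquad
\omega:=\frac{\beta}{N^{(d-2)/4}}\to\infty .
\end{equation}
Here $c_0>0$ is fixed. We take $N$ large enough that $\omega\ge1$. The letter $C$ denotes constants that depend only on $d$, $c_0$ and $\E\xi^4$. Unmarked norms are Euclidean or operator norms, and ``with high probability'' means with probability tending to one.

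\paragraph{Summary of results.}
We reprove the main theorem of Xiang and Zhang \cite[Theorem~5.10]{XZ}. Its precise form is Theorem~\ref{thm:main} below.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Informal main theorem.}
Under \eqref{eq:assume}, the first sweep from the centered-Gram initializer lands within $O_\Pbb(1/\beta)$ of the spike. If $r_N\to\infty$ and $r_N=o(\omega)$, the iteration then stays in the basin of radius $r_N/\beta$ and contracts there by a factor $O(1/\beta+r_N/\omega^2)$ per sweep.
\end{minipage}}
\end{center}

The difficult step is to show that $\|Z(U_0^{(-i)})\|=O_\Pbb(1)$ for the initializer $U_0$. Coordinate $a$ of this vector pairs $U_0$ with the $a$th noise slice in mode $i$. As in \cite{XZ}, we compare $U_0$ with the initializer computed without the noise in that slice. In \cite{XZ} the resulting displacements are bounded in summed square over $a$. They are then expanded in the noise entries, and their correlations with the slice are counted by diagrams.

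We show instead that the displacement is $O_\Pbb(N^{-1/2}+|x_a^{(i)}|/\beta)$ \emph{uniformly in $a$}. A term with $k$ displaced modes pairs $k$ such vectors with an array whose Frobenius norm is of order $N^{k/2}$. The factors $N^{-1/2}$ cancel this growth, and the coordinates $x_a^{(i)}$ can be summed because $x^{(i)}$ is a unit vector. Hence only the length of the displacement matters, and its direction is never computed. The two proofs compare as follows.

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & In \cite{XZ} & Here\\
\midrule
Gram matrix norm & trace moments and word counts & decoupling, one truncation and a net\\
Deleting a slice & three-term resolvent expansion & a variance bound and a union bound\\
First-sweep noise & diagram counts, treatment of remainders, transfer from a truncated tensor & Cauchy--Schwarz and one expectation\\
\bottomrule
\end{tabularx}
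\end{center}

No lemma of \cite{XZ} is assumed. Besides textbook inequalities, we quote only Lata{\l}a's bound on the expected norm of a matrix with independent entries \cite{Lat}. It takes the place of the Bai--Yin input of \cite{XZ}.

\paragraph{Related work.}
The closest work is \cite{XZ}, which contains the only earlier proof of the theorem that we know. We take from it the separation of local dynamics from initialization, the expansion over subsets of modes, the sign convention, and the idea of deleting a noise slice while keeping the signal.

Auddy and Yuan \cite{AY} proved consistency of the spectral initializer under four moments. With more than four moments they reach error $O(1/\beta)$ after $O(\log N)$ sweeps. Their one-sweep argument uses the injective norm of $W$ and requires more than $4(d-1)$ moments. Lin and Lu \cite{LL} have since determined the order of the expected injective norm for every centered entry law. This norm is at least the largest entry, which under \eqref{eq:assume} can be $N^{d/4-o(1)}\gg\sqrt N$, so it does not by itself give the first-sweep bound.

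Our tools are standard. Bounding an eigenvector's movement by applying the perturbation to a leave-one-out eigenvector is a device from entrywise eigenvector analysis \cite{ZB,AFWZ}; see \cite{AZ} for leave-one-out analysis of tensor iterations. Decoupling of Gram matrices and net arguments are presented in \cite{Ver}, and the Efron--Stein bound for an extreme eigenvalue in \cite[Chapter~3]{BLM}. The order of magnitude in Lemma~\ref{lem:gram}(b) is also known: Chen and Pan \cite{CP} found the exact limit of the largest eigenvalue by trace moments. We prove the cruder bound directly, so that we do not rely on their enumeration.

\paragraph{Organization of the paper and proofs.}
Section~\ref{sec:local} treats the iteration near the spike. Section~\ref{sec:warm} treats the initializer and ends with the main theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:tools} states the quoted inequalities. Appendices~\ref{app:local} and~\ref{app:warm} prove the results of Sections~\ref{sec:local} and~\ref{sec:warm} in order. The main new argument is in Appendices~\ref{app:stable} and~\ref{app:first}.

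\section{Fixed-order local theory}\label{sec:local}

\subsection{The basin and a single sweep}

Write $X=(x^{(1)},\dots,x^{(d)})$ and define
\begin{gather*}
\delta(U)=\max_i\sin\angle(u^{(i)},x^{(i)}),\qquad
\dist(U,V)=\max_i\|u^{(i)}-v^{(i)}\|,\\
\calB_r=\bigl\{U:\ \delta(U)\le r/\beta,\ \langle u^{(i)},x^{(i)}\rangle\ge0\text{ for all }i\bigr\}.
\end{gather*}
On $\calB_r$ we have $\dist(U,X)\le2\delta(U)$. Put
\[
p_i(U)=\prod_{j\in I_i}\langle u^{(j)},x^{(j)}\rangle,\qquad
\nu(U)=\max_i\|Z(U^{(-i)})\|.
\]
Whenever $p_i(U)\ne0$,
\[
T(U^{(-i)})=\beta p_i(U)\bigl(x^{(i)}+e_i(U)\bigr),\qquad
e_i(U):=\frac{Z(U^{(-i)})}{\beta p_i(U)}.
\]
The line spanned by $x^{(i)}+e_i$ passes within $\|e_i\|$ of $x^{(i)}$. Therefore
\begin{equation}\label{eq:sweep}
\min_ip_i(U)\ge\frac12\ \text{ and }\ \nu(U)\le\frac\beta4
\quad\Longrightarrow\quad
\delta(\calA(U))\le\frac{2\nu(U)}\beta .
\end{equation}
Under these two conditions $\|e_i\|\le1/2$, so $\calA(U)$ is well defined and is positively correlated with $X$ in every mode.

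\subsection{Noise contractions at the planted point}

For $S\subseteq I_i$, contract $Z$ with $x^{(j)}$ in each mode $j\in I_i\setminus S$. Regard the result as a multilinear map $Z_{i,S}$ of the modes in $S$, with values in $\R^{n_i}$. Let $\|Z_{i,S}\|$ be the supremum of its length over unit arguments. In particular $Z_{i,\varnothing}$ is the vector $Z(X^{(-i)})$. For $L,\Theta\ge1$, let $\calF(L,\Theta)$ be the event that, for all $i$ and $S$,
\[
\|Z_{i,S}\|\le L\ \text{ if }|S|\le1,\qquad
\|Z_{i,S}\|\le\Theta\ \text{ if }|S|\ge2.
\]

\begin{proposition}[Probability of the noise event]\label{prop:event}
Under \eqref{eq:assume} there is a constant $L$ such that $\calF(L,LN^{(d-2)/2})$ holds with high probability.
\end{proposition}

\noindent\emph{See Appendix~\ref{app:event} for the proof.}

\subsection{Affine recursion and contraction}

\begin{proposition}[Deterministic local dynamics]\label{prop:local}
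There is a constant $C_d$, depending only on $d$, with the following property. Suppose that $\calF(L,\Theta)$ holds and that
\begin{equation}\label{eq:localhyp}
0<\frac r\beta\le\frac1{2\sqrt d},\qquad
C_d\Bigl(L+\frac{\Theta r^2}{\beta^2}\Bigr)\le\beta .
\end{equation}
Set $q=C_d(L/\beta+\Theta r/\beta^2)$. Then for all $U,V\in\calB_r$,
\begin{equation}\label{eq:onestep}
\delta(\calA(U))\le\frac{2L}\beta+q\,\delta(U),\qquad
\dist(\calA(U),\calA(V))\le q\dist(U,V).
\end{equation}
If also $2L+qr\le r$, then $q<1$, and $\calA$ maps $\calB_r$ into itself and has a unique fixed point $U_\star$ there. In that case, if $U_s\in\calB_r$, then for all $t\ge s$,
\begin{equation}\label{eq:orbit}
\dist(U_t,U_\star)\le q^{t-s}\dist(U_s,U_\star),\qquad
\delta(U_t)\le q^{t-s}\delta(U_s)+\frac{2L}\beta\,\frac{1-q^{t-s}}{1-q}.
\end{equation}
\end{proposition}

\noindent\emph{See Appendix~\ref{app:contraction} for the proof.}

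\section{The centered-Gram warm start}\label{sec:warm}

Let $T_{(\ell)}$ be the mode-$\ell$ unfolding of $T$. The initializer $U_0$ consists of leading unit eigenvectors $u_0^{(\ell)}$ of
\[
G_\ell=T_{(\ell)}T_{(\ell)}^\top-\frac{\prod_{j\ne\ell}n_j}{N}\,I,\qquad \ell\in[d].
\]
The signs are arbitrary, except that one vector is flipped if necessary to make $T(U_0)\ge0$. All eigenvectors below are selected by a fixed measurable rule.

\subsection{Gram fluctuations and weak recovery}

Part (a) of the next lemma will be applied to single slices, and part (b) to whole unfoldings. The factor $1/n$ in (a) is what allows a union bound over the slices.

\begin{lemma}[Gram fluctuations under four moments]\label{lem:gram}
Let $A$ be an $n\times K$ matrix of independent copies of $\xi$, with $K\ge c_0n$, and let $\Gamma=AA^\top-KI$.
\begin{enumerate}
\item[(a)] For every deterministic unit vector $v$ and every $\kappa\ge12$,
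\[
\Pbb\bigl\{\|\Gamma v\|>\kappa\sqrt{nK}\bigr\}\le\frac C{\kappa^2n}.
\]
\item[(b)] $\E\|\Gamma\|\le C\sqrt{nK}$.
\end{enumerate}
\end{lemma}

\noindent\emph{See Appendix~\ref{app:gram} for the proof.}

\begin{proposition}[Weak recovery]\label{prop:weak}
Under \eqref{eq:assume}, for every mode $\ell$,
\[
\|G_\ell-\beta^2x^{(\ell)}x^{(\ell)\top}\|=o_\Pbb(\beta^2),\qquad
\min_\pm\|u_0^{(\ell)}\pm x^{(\ell)}\|=o_\Pbb(1).
\]
\end{proposition}

\noindent\emph{See Appendix~\ref{app:weak} for the proof.}

\subsection{Same-sample first-sweep noise}

Fix a mode $i$. For $a\in[n_i]$, let $W_a$ be the slice of $W$ whose $i$th index is $a$, and set
\[
\eps_a=\frac1{\sqrt N}+\frac{|x_a^{(i)}|}\beta .
\]

\begin{lemma}[Uniform slice stability]\label{lem:stable}
Under \eqref{eq:assume} there are random unit vectors $v_a^{(\ell)}$, for $a\in[n_i]$ and $\ell\in I_i$, such that $v_a^{(\ell)}$ depends only on the entries outside $W_a$, and
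\[
R:=\max_{a\in[n_i]}\ \max_{\ell\in I_i}\ \frac{\min_\pm\|u_0^{(\ell)}\pm v_a^{(\ell)}\|}{\eps_a}=O_\Pbb(1).
\]
\end{lemma}

\noindent\emph{See Appendix~\ref{app:stable} for the proof.}

\begin{proposition}[First-sweep noise]\label{prop:first}
Under \eqref{eq:assume}, $\nu(U_0)=O_\Pbb(1)$.
\end{proposition}

\noindent\emph{See Appendix~\ref{app:first} for the proof.}

\subsection{Entry into the basin and convergence}

\begin{theorem}[Xiang and Zhang]\label{thm:main}
Assume \eqref{eq:assume}, and let $r_N\to\infty$ be any deterministic sequence with $r_N=o(\omega)$. Let $\tau_i\in\{\pm1\}$ be the sign of $\langle u_0^{(i)},x^{(i)}\rangle$, and define $\delta$ and $\calB_{r_N}$ relative to $(\tau_ix^{(i)})_{i\in[d]}$. There is a deterministic sequence
\[
q_N=O\Bigl(\frac1\beta+\frac{r_N}{\omega^2}\Bigr)=o(1)
\]
such that the following hold with high probability.
\begin{enumerate}
\item[(i)] $\prod_i\tau_i=1$, so $(\tau_ix^{(i)})_{i\in[d]}$ represents the planted spike.
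\item[(ii)] All hypotheses of Proposition~\ref{prop:local} hold with $r=r_N$ and $q=q_N$. In particular, $\calA$ has a unique fixed point $U_\star$ in $\calB_{r_N}$.
\item[(iii)] For every $t\ge1$ we have $U_t\in\calB_{r_N}$ and
\[
\dist(U_t,U_\star)\le q_N^{t-1}\dist(U_1,U_\star),\qquad
\delta(U_t)\le q_N^{t-1}\delta(U_1)+\frac{C/\beta}{1-q_N}.
\]
\end{enumerate}
Moreover $\delta(U_1)=O_\Pbb(1/\beta)$, and hence $\sup_{t\ge1}\delta(U_t)=O_\Pbb(1/\beta)$.
\end{theorem}

\noindent\emph{See Appendix~\ref{app:main} for the proof.}

\begin{remark}[Agreement with the original formulation]
The noise event of \cite[Definition~2.2]{XZ} bounds sums of at most three norms of projections or scalar contractions of the maps $Z_{i,S}$. For $\Theta\ge L$ it therefore holds on $\calF(L,\Theta)$, with parameters $(3L,3\Theta)$. The numerical conditions of \cite[Corollary~2.10]{XZ} follow by substituting the relations \eqref{eq:scales} below. The local metric used there is $\max_i\|(I-x^{(i)}x^{(i)\top})(u^{(i)}-v^{(i)})\|$, which lies between $\frac12\dist(U,V)$ and $\dist(U,V)$ on $\calB_r$ when $r/\beta\le1/2$.
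\end{remark}

\section{Conclusion}\label{sec:conclusion}

Four moments give a failure probability of order $1/N$ for the action of one slice Gram matrix on one independent vector. This is enough to control all the leave-one-out initializers at once. The first-sweep bound then follows from Cauchy--Schwarz, by one computation for all orders $d\ge3$ and with no incoherence condition on the spike. The rest of the theorem is an application of the contraction principle.

\appendix

\section{Standard inequalities}\label{app:tools}

Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d.\ and centered.

\paragraph{Linear forms.}
For a unit vector $y$ and $p\ge2$, symmetrization and Khintchine's inequality, followed by Jensen's inequality, give
\begin{equation}\label{eq:khin}
\E\Bigl|\sum_jy_j\zeta_j\Bigr|^p
\le(C\sqrt p)^p\,\E\Bigl(\sum_jy_j^2\zeta_j^2\Bigr)^{p/2}
\le(C\sqrt p)^p\,\E|\zeta|^p .
\end{equation}
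If $A$ has $n$ rows and its entries are independent copies of $\xi$, the coordinates of $Ay$ are thus independent, with variance one and bounded fourth moment. Hence
\begin{equation}\label{eq:Ay}
\E\|Ay\|^2=n,\qquad \Var\bigl(\|Ay\|^2\bigr)\le Cn .
\end{equation}

\paragraph{Lata{\l}a's inequality.}
By \cite[Theorem~2]{Lat}, an $n\times K$ matrix $M$ of independent copies of $\zeta$ satisfies, with an absolute constant $C$,
\begin{equation}\label{eq:latala}
\E\|M\|\le C\Bigl(\sqrt{(n+K)\,\E\zeta^2}+(nK\,\E\zeta^4)^{1/4}\Bigr).
\end{equation}

\paragraph{The Efron--Stein inequality.}
Let $f$ be a square-integrable function of independent variables, and let $f_e$ be its value after variable $e$ is independently resampled. Then $\Var f\le\sum_e\E(f-f_e)_+^2$ \cite[Theorem~3.1]{BLM}.

\paragraph{Nets.}
The unit sphere of $\R^n$ has a $\frac14$-net of at most $9^n$ points, and every $n\times n$ matrix satisfies $\|M\|\le2\max u^\top Mv$, the maximum being over pairs of net points (see \cite{Ver}). For $\lambda>0$, Jensen's inequality gives $\E\max_jY_j\le\lambda^{-1}\log\sum_j\E e^{\lambda Y_j}$. So for a random $M$,
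\begin{equation}\label{eq:net}
\E e^{\lambda u^\top Mv}\le e^n\ \text{ for all unit }u,v
\quad\Longrightarrow\quad \E\|M\|\le11n/\lambda .
\end{equation}

\section{Proofs for Section~\ref{sec:local}: local theory}\label{app:local}

\subsection{Proof of Proposition~\ref{prop:event} (Probability of the noise event)}\label{app:event}

\begin{proof}
It suffices to treat one pair $(i,S)$. Put $n=n_i$, $K=\prod_{j\in S}n_j$ and $y=\bigotimes_{j\in I_i\setminus S}x^{(j)}$, with empty products equal to one. Write the entries of $W$ as $W_{jkm}$, grouping the modes as $\{i\}$, $S$ and $I_i\setminus S$. The $n\times K$ matrix $M_{jk}=\sum_mW_{jkm}y_m$ has i.i.d.\ entries, and $\|Z_{i,S}\|\le\|M\|/\sqrt N$. By \eqref{eq:khin} and \eqref{eq:latala}, $\E\|M\|\le C\sqrt{n+K}$.

Let $u,v$ be unit vectors with $u^\top Mv=\|M\|$. Replacing $W_{jkm}$ by an independent copy $\xi$ lowers $\|M\|$ by at most $|u_jv_ky_m(W_{jkm}-\xi)|$. By Efron--Stein, for every $b>0$,
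\[
\Var\|M\|\le\E\sum_{j,k,m}u_j^2v_k^2y_m^2(W_{jkm}^2+1)
\le1+\E\max_{j,k}W_{jk1}^2
\le1+b^2+\sqrt{nK\,\E[\xi^4\mathbf 1_{|\xi|>b}]}.
\]
With $b=n^{1/4}$ the right side is $o(n+K)$. Chebyshev's inequality now gives $\|Z_{i,S}\|\le C\sqrt{(n+K)/N}$ with high probability. The claim follows because $n\le N$, $K\le N^{|S|}$ and $|S|\le d-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local} (Deterministic local dynamics)}\label{app:contraction}

\begin{proof}
For $U\in\calB_r$, the vectors $h_j=u^{(j)}-x^{(j)}$ have length at most $\rho:=2r/\beta\le1$, and
\[
Z(U^{(-i)})=\sum_{S\subseteq I_i}Z_{i,S}\bigl((h_j)_{j\in S}\bigr).
\]
Changing one argument at a time shows that $U\mapsto Z(U^{(-i)})$ is Lipschitz on $\calB_r$ with constant $\Lambda=d2^d(L+\Theta\rho)$. Comparison with $X$ gives
\[
\nu(U)\le L+2\Lambda\delta(U)\le L+\Lambda\rho\le\min\{2\Lambda,\beta/4\},
\]
where the bound $\beta/4$ comes from \eqref{eq:localhyp} with $C_d$ large. Also $p_i(U)\ge(1-r^2/\beta^2)^d\ge3/4$. So \eqref{eq:sweep} applies and yields the first inequality in \eqref{eq:onestep}.

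Each $p_i$ is $d$-Lipschitz, so for $U,V\in\calB_r$,
\[
\|e_i(U)-e_i(V)\|\le\frac{2\Lambda+4d\,\nu(V)}\beta\dist(U,V)
\le\frac{(2+8d)\Lambda}\beta\dist(U,V).
\]
The vectors $x^{(i)}+e_i$ lie in $\{\|z\|\ge1/2\}$, where $z\mapsto z/\|z\|$ is $2$-Lipschitz. This proves the second inequality in \eqref{eq:onestep}.

If $2L+qr\le r$, then $q<1$ and the first inequality shows that $\calA$ preserves the compact set $\calB_r$. Banach's fixed-point theorem gives $U_\star$, and iterating \eqref{eq:onestep} gives \eqref{eq:orbit}.
\end{proof}

\section{Proofs for Section~\ref{sec:warm}: the warm start}\label{app:warm}

\subsection{Proof of Lemma~\ref{lem:gram} (Gram fluctuations under four moments)}\label{app:gram}

\begin{proof}
Split $\Gamma=D+H$ into its diagonal and off-diagonal parts. Since $\E D_{jj}^2\le CK$, we have $\E\|Dv\|^2\le CK$ and $\E\|D\|^2\le CnK$.

Let $B$ be an independent copy of $A$. For every convex function $\Phi\ge0$,
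\begin{equation}\label{eq:decouple}
\E\Phi(H/4)\le\E\Phi(AB^\top).
\end{equation}
Indeed, let $P$ be diagonal with independent fair $0$--$1$ entries and let $Q=I-P$. Then $H/4=\E_P[(PA)(QA)^\top]$. For fixed $P$, the matrix $(PA)(QA)^\top$ has the law of $(PA)(QB)^\top=\E[AB^\top\mid PA,QB]$. Two applications of Jensen's inequality give \eqref{eq:decouple}.

\smallskip
\emph{(a)} Put $w=B^\top v$. Apply \eqref{eq:Ay} first to $A$ given $w$, and then to $B^\top$. This gives $\E\|Aw\|^2=nK$ and
\[
\Var\bigl(\|Aw\|^2\bigr)\le Cn\,\E\|w\|^4+n^2\Var\bigl(\|w\|^2\bigr)\le C(nK^2+n^2K)\le CnK^2 .
\]
For the convex function $\Phi(M)=(\|Mv\|^2-nK)_+^2$, inequality \eqref{eq:decouple} therefore yields $\E\Phi(H/4)\le CnK^2$. If $\|Hv\|>\frac\kappa2\sqrt{nK}$ and $\kappa\ge12$, then $\Phi(H/4)\ge(\kappa^2nK/128)^2$. By Markov's inequality this has probability at most $C/(\kappa^4n)$. Likewise $\|Dv\|>\frac\kappa2\sqrt{nK}$ has probability at most $C/(\kappa^2n)$.

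\smallskip
\emph{(b)} By \eqref{eq:decouple} it suffices to bound $\E\|AB^\top\|$. Set $b=(K/n)^{1/4}$. Write $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are the centered versions of $\xi\mathbf 1_{|\xi|\le b}$ and $\xi\mathbf 1_{|\xi|>b}$. Then
\[
|\xi'|\le2b,\qquad \E(\xi')^2\le1,\qquad \E(\xi'')^2\le C/b^2,\qquad \E(\xi'')^4\le C .
\]
Split $A=A'+A''$ and $B=B'+B''$ entrywise in this way. There are three kinds of product.

\emph{Two tail factors.} By \eqref{eq:latala}, $\E\|A''\|=\E\|B''\|\le C(nK)^{1/4}$. Independence then gives $\E\|A''(B'')^\top\|\le C\sqrt{nK}$.

\emph{One tail factor.} For unit $u,v$, Hoeffding's lemma gives
$\E[e^{\lambda u^\top A'(B'')^\top v}\mid B]\le e^{2\lambda^2b^2\|B''\|^2}$.
When $B''\ne0$, apply \eqref{eq:net} conditionally with $\lambda=\sqrt n/(2b\|B''\|)$. We obtain
\[
\E\|A'(B'')^\top\|\le Cb\sqrt n\,\E\|B''\|\le C\sqrt{nK}.
\]
The same bound holds for $A''(B')^\top$ by symmetry.

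\emph{No tail factor.} Here $u^\top A'(B')^\top v$ is the sum of the $K$ independent centered variables $\eta_k=(u^\top A')_k\,(v^\top B')_k$. For integers $p\ge2$ we have $\E|\xi'|^p\le(2b)^{p-2}$, so \eqref{eq:khin} gives
\[
\E|\eta_k|^p\le(Cp)^p(2b)^{2p-4}\le p!\,(C_1b^2)^p\,b^{-4}
\]
for a constant $C_1$. With $\lambda=1/(2C_1b^2)$, the exponential series gives $\E e^{\lambda\eta_k}\le1+b^{-4}\le e^{n/K}$. By \eqref{eq:net}, $\E\|A'(B')^\top\|\le Cnb^2=C\sqrt{nK}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak} (Weak recovery)}\label{app:weak}

\begin{proof}
Write $x=x^{(\ell)}$ and $T_{(\ell)}=\beta xy^\top+N^{-1/2}A$, where $y$ is a unit vector and $A$ is the $n_\ell\times K$ unfolding of $W$. Then
\begin{equation}\label{eq:G}
G_\ell-\beta^2xx^\top=\frac\beta{\sqrt N}\bigl(x(Ay)^\top+(Ay)x^\top\bigr)+\frac1N(AA^\top-KI).
\end{equation}
By \eqref{eq:Ay} and Lemma~\ref{lem:gram}(b), the expected norm of the right side is at most $2\beta+CN^{(d-2)/2}=o(\beta^2)$. This is the first claim. In particular, the event
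\[
\calG_\ell=\bigl\{\|G_\ell-\beta^2xx^\top\|\le\beta^2/4\bigr\}
\]
has high probability. On it, every eigenvalue of $G_\ell$ except the largest is at most $\beta^2/4$. Expanding in an eigenbasis gives, for all unit vectors $v$ and all $\lambda\ge\beta^2/2$,
\begin{equation}\label{eq:residual}
\min_\pm\|u_0^{(\ell)}\pm v\|\le\sqrt2\,\sin\angle(u_0^{(\ell)},v)\le\frac6{\beta^2}\,\|(G_\ell-\lambda I)v\|.
\end{equation}
Taking $v=x$ and $\lambda=\beta^2$ proves the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable} (Uniform slice stability)}\label{app:stable}

\begin{proof}
It suffices to treat one $\ell\in I_i$. Put $x=x^{(\ell)}$, $y=\bigotimes_{j\ne i,\ell}x^{(j)}$, $n=n_\ell$ and $K=\prod_{j\ne i,\ell}n_j$. Since $d\ge3$, we have $K\ge c_0n$. Let $A_a$ be the $n\times K$ unfolding of $W_a$ and let $\Gamma_a=A_aA_a^\top-KI$. Grouping the columns in \eqref{eq:G} by slice gives
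\[
G_\ell=\beta^2xx^\top+\sum_{a=1}^{n_i}\Delta_a,\qquad
\Delta_a=\frac{\beta x_a^{(i)}}{\sqrt N}\bigl(x(A_ay)^\top+(A_ay)x^\top\bigr)+\frac{\Gamma_a}N .
\]
Let $\lambda_a$ be the largest eigenvalue of $G_\ell-\Delta_a$, and let $v_a=v_a^{(\ell)}$ be a corresponding unit eigenvector. It depends only on the entries outside $W_a$.

Fix $\kappa\ge12$. Consider, for each $a$, the three bounds
\[
\|A_ay\|\le\kappa\sqrt n,\qquad
\|\Gamma_ax\|\le\kappa\sqrt{nK},\qquad
\|\Gamma_av_a\|\le\kappa\sqrt{nK}.
\]
Each fails with probability at most $C/(\kappa^2n)$. For the first this follows from \eqref{eq:Ay} and Chebyshev's inequality. For the others it is Lemma~\ref{lem:gram}(a), applied conditionally on $v_a$ in the last case. Since $n_i\le n/c_0$, the bounds hold for all $a$ with probability at least $1-C/\kappa^2$. Now $\sqrt{nK}\le N^{(d-1)/2}\le\beta^2\sqrt N$, so they imply
\[
\max\{\|\Delta_ax\|,\|\Delta_av_a\|\}\le2\kappa\beta^2\eps_a\qquad\text{for all }a .
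\]
Suppose that $\calG_\ell$ also holds. As $\max_a\eps_a\to0$, for large $N$ and all $a$,
\[
\lambda_a\ge x^\top G_\ell x-\|\Delta_ax\|\ge\tfrac34\beta^2-2\kappa\beta^2\eps_a\ge\tfrac12\beta^2 .
\]
Since $(G_\ell-\lambda_aI)v_a=\Delta_av_a$, inequality \eqref{eq:residual} gives $\min_\pm\|u_0^{(\ell)}\pm v_a\|\le12\kappa\eps_a$ for all $a$. The excluded events have probability at most $C/\kappa^2+o(1)$, and $\kappa$ is arbitrarily large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first} (First-sweep noise)}\label{app:first}

\begin{proof}
Fix $i$. For $S\subseteq I_i$, let $W_{a,S}$ be the order-$|S|$ tensor obtained by contracting $W_a$ with $v_a^{(\ell)}$ in each mode $\ell\in I_i\setminus S$. These unit vectors are jointly independent of $W_a$. Hence every entry of $W_{a,S}$ has second moment one, and
\[
\E\|W_{a,S}\|_F^2\le N^{|S|}.
\]
By Lemma~\ref{lem:stable}, $u_0^{(\ell)}=\pm v_a^{(\ell)}+h_a^{(\ell)}$ with $\|h_a^{(\ell)}\|\le R\eps_a$. Multilinearity and Cauchy--Schwarz give
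\[
\Bigl|\Bigl\langle W_a,\bigotimes_{\ell\in I_i}u_0^{(\ell)}\Bigr\rangle\Bigr|
\le\sum_{S\subseteq I_i}\Bigl|\Bigl\langle W_{a,S},\bigotimes_{\ell\in S}h_a^{(\ell)}\Bigr\rangle\Bigr|
\le(1+R)^{d-1}\sum_{S\subseteq I_i}\eps_a^{|S|}\|W_{a,S}\|_F .
\]
This holds for every outcome, however the signs and the $h_a^{(\ell)}$ depend on $W_a$. Squaring and summing over $a$, we get
\[
\|Z(U_0^{(-i)})\|^2\le2^{d-1}(1+R)^{2(d-1)}\,Y,\qquad
Y:=\frac1N\sum_a\sum_{S\subseteq I_i}\eps_a^{2|S|}\|W_{a,S}\|_F^2 .
\]
The weights $\eps_a$ are deterministic, so
\[
\E Y\le\frac1N\sum_a(1+N\eps_a^2)^{d-1}
\le C+\frac{CN^{d-2}}{\beta^{2(d-1)}}\sum_a|x_a^{(i)}|^{2(d-1)}
\le C+\frac{CN^{d-2}}{\beta^4}=C+\frac C{\omega^4}.
\]
The last inequality uses $\|x^{(i)}\|=1$, $\beta\ge1$ and $d\ge3$. Thus $Y=O_\Pbb(1)$. Since also $R=O_\Pbb(1)$ and there are only $d$ modes, $\nu(U_0)=O_\Pbb(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Entry and convergence)}\label{app:main}

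\begin{proof}
By Proposition~\ref{prop:weak}, $\langle u_0^{(i)},x^{(i)}\rangle=\tau_i+o_\Pbb(1)$. By Proposition~\ref{prop:first}, $|Z(U_0)|\le\nu(U_0)=o_\Pbb(\beta)$. The sign convention therefore gives
\[
0\le T(U_0)/\beta=\prod_i\tau_i+o_\Pbb(1),
\]
which proves (i). On the event in (i), replace each $x^{(i)}$ by $\tau_ix^{(i)}$. This changes neither $T$ nor any of the norms $\|Z_{i,S}\|$.

Take $L$ from Proposition~\ref{prop:event} and $\Theta=LN^{(d-2)/2}$, so that $\calF(L,\Theta)$ holds with high probability. Since $\Theta/\beta^2=L/\omega^2$ and $\omega\le\beta$,
\begin{equation}\label{eq:scales}
r_N\to\infty,\qquad \frac{r_N}\beta\to0,\qquad \frac{\Theta r_N^2}{\beta^2}\to0,\qquad
q_N:=C_dL\Bigl(\frac1\beta+\frac{r_N}{\omega^2}\Bigr)\to0 .
\end{equation}
Hence \eqref{eq:localhyp} and $2L+q_Nr_N\le r_N$ hold for large $N$. This proves (ii).

With high probability, $\min_ip_i(U_0)\ge1/2$ and $\nu(U_0)\le\beta/4$. By \eqref{eq:sweep}, $U_1$ is then positively correlated with the planted tuple in every mode, and
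\[
\delta(U_1)\le2\nu(U_0)/\beta=O_\Pbb(1/\beta).
\]
As $r_N\to\infty$, it follows that $U_1\in\calB_{r_N}$ with high probability. Proposition~\ref{prop:local} with $s=1$ now gives (iii), and with it $\sup_{t\ge1}\delta(U_t)\le\delta(U_1)+4L/\beta$ for large $N$.
\end{proof}

\end{document}
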